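# Learning Parsimonious Context Trees with Random Parameters in Polynomial Time over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious context trees (PCTs) can describe long dependences over a large alphabet with few leaves, but the exact algorithms for learning them take time exponential in both the alphabet size and the depth. We show that this cost is avoidable when the data come from a PCT whose leaf distributions are drawn independently from the uniform Dirichlet prior, and the alphabet size is at least a fixed power of the depth (for fixed accuracy and confidence). Under these assumptions, every tree can be learned in time polynomial in the alphabet size and the number of leaves. The degree of the polynomial does not depend on the depth, and the leaves may outnumber the letters by a superpolynomial factor. The result holds for every context distribution chosen independently of the parameters. It also holds for a single sequence generated by the model itself. In contrast, if the context distribution may depend arbitrarily on the parameters, then statistical query algorithms need superpolynomial time.

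## 1. Introduction

A context tree predicts a symbol by reading its predecessors one at a time and branching on each (Rissanen, 1983). A *parsimonious context tree* (PCT) branches on groups of letters instead, and may skip a position altogether (Bourguignon & Robelin, 2004). Over an alphabet of $\sigma$ letters, the saving can be exponential in the depth $d$. Suppose, for instance, that the response depends on the first position whose letter lies outside a fixed half of the alphabet. A PCT needs $d+1$ leaves, and an ordinary context tree at least $(\sigma/2)^{d-1}$.

The price is computational. Dynamic programming searches a space of $(2^\sigma-1)^d$ contexts. Eggeling et al. (2015) pointed out that PCTs are thus hardest to use where they promise most, on large alphabets with long dependences, and asked how far context trees can be generalized while learning remains feasible. They accelerated the search and restricted the groups that may carry subtrees. Later work added pruning rules (Eggeling & Koivisto, 2016; Eggeling et al., 2019), but the algorithms remain exponential. Ghani et al. (2024) reach larger alphabets by clustering letters from the root downwards under Dirichlet priors, and evaluate this heuristic empirically.

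The theory of decision trees does not settle the question. For deterministic responses and arbitrary inputs, the classical algorithm is quasi-polynomial (Ehrenfeucht & Haussler, 1989). So are the algorithms for stochastic trees on uniform inputs (Chen & Moitra, 2019; Blanc et al., 2021), and parity functions suggest that this is necessary for worst-case parameters (Blum et al., 1994). Polynomial bounds are known for special input distributions: random trees on uniform inputs (Jackson & Servedio, 2005), trees on perturbed product distributions (Kalai & Teng, 2008), and juntas on perturbed Markov random fields (Chandrasekaran & Klivans, 2025). For letter groups, Stratos et al. (2014) recover a class-based model of depth one by a spectral method. Its rank condition requires that there be no more classes than letters.

Here we show that *no* restriction on the tree is needed if the parameters are drawn from the uniform prior and $\sigma$ exceeds a fixed power of $d$. A PCT with $s$ leaves can then be learned in time polynomial in $s$ and $\sigma$, in two settings:

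- The contexts are independent draws from an arbitrary unknown distribution that does not depend on the parameters. This covers inhomogeneous parsimonious Markov models (Eggeling et al., 2013).
- The data are one sequence from the homogeneous model. Here the parameters generate the contexts as well as the responses. We assume neither stationarity nor a mixing rate.

The main idea is that random leaf distributions act as a random projection. The responses observed on two sets of contexts reveal, approximately, whether the sets share leaves, even when the leaves are far too many to be linearly independent.

Section 2 states the results. Section 3 gives the algorithm and Section 4 its analysis. Section 5 treats a single sequence. Section 6 shows that arbitrary dependence between contexts and parameters makes the problem hard for statistical queries, and Section 7 concludes.

## 2. Parsimonious Context Trees and Main Results

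Let $\Sigma$ be an alphabet of $\sigma$ letters. A *context word* is $x=(x_1,\dots,x_d)\in\Sigma^d$, where $x_1$ is the most recent letter. A *box* is a set $C_1\times\dots\times C_d$ with $C_j\subseteq\Sigma$.

A PCT of depth $d$ is a rooted tree with all leaves at level $d$, in which the children of each inner node are labeled by the parts of a partition of $\Sigma$. We identify a node reached through labels $C_1,\dots,C_j$ with the box $C_1\times\dots\times C_j\times\Sigma^{d-j}$. The leaves partition $\Sigma^d$, and $\ell(x)$ denotes the leaf containing $x$.

Each leaf $\ell$ has a distribution $\theta_\ell$ on $\Sigma$, and the response to $x$ is drawn from $\theta_{\ell(x)}$. The parameters are *random* if the $\theta_\ell$ are independent and uniform on the probability simplex. The tree is arbitrary, but fixed before the parameters are drawn.

A learned PCT is *$\varepsilon$-accurate* for a distribution $D$ on $\Sigma^d$ if its leaves can be matched to distinct true leaves so that

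1. matched leaves have parameters within $\ell_1$-distance $\varepsilon$, and
2. with probability at least $1-\varepsilon$, the learned leaf of $x\sim D$ is matched to $\ell(x)$.

Such a PCT has no more leaves than the true one, and its expected $\ell_1$ prediction error is at most $3\varepsilon$.

The learner is given $d$, $\Sigma$, a bound $s$ on the number of leaves, and $\varepsilon,\delta\in(0,1/10]$. Our assumption on the alphabet is

$$\sigma\ge(dL)^c,\qquad L=\Big\lceil\ln\frac{s\sigma}{\varepsilon\delta}\Big\rceil,\tag{1}$$

where $c$ is a sufficiently large absolute constant. No PCT has more than $\sigma^d$ leaves. Hence (1) covers *all* trees of depth $d$ once $\sigma\ge(d\ln\frac1{\varepsilon\delta})^{c'}$, for another absolute constant $c'$.

**Theorem 1** *Assume (1). There is an algorithm with time and sample complexity $(s\sigma/\varepsilon\delta)^{O(1)}$ that has the following property. Fix any PCT of depth $d$ with at most $s$ leaves and any distribution $D$ on $\Sigma^d$, and then draw random parameters. Given independent samples with contexts from $D$, the algorithm returns a PCT that is $\varepsilon$-accurate for $D$, with probability at least $1-\delta$ over the parameters and the data.*

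In the *homogeneous* model, each letter of a sequence is the response to the $d$ letters before it. The context words form a Markov chain. Random parameters are almost surely positive, so the chain has a unique stationary distribution $\pi$.

**Theorem 2** *Assume (1). There is an algorithm with running time $(s\sigma/\varepsilon\delta)^{O(1)}$ that has the following property. Fix any PCT of depth $d$ with at most $s$ leaves and draw random parameters. Given one sequence of length $(s\sigma/\varepsilon\delta)^{O(1)}$ from the homogeneous model, started at any context word, the algorithm returns a PCT that is $\varepsilon$-accurate for $\pi$, with probability at least $1-\delta$ over the parameters and the data.*

Both theorems give exact recovery when $\varepsilon$ is small enough. Suppose that the event $\{x\in\ell,\ x_j=a\}$ has probability greater than $\varepsilon$ for every leaf $\ell$, position $j$, and letter $a$ in the $j$th label of $\ell$. Then every true leaf is contained in its matched leaf, so the two trees coincide.

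Theorem 1 also applies to decision trees that test their variables in varying orders. A tree of height $h$ on $d$ variables is a PCT on $h$ consecutive copies of the variables, so it suffices to replace $d$ by $dh$.

**Conventions.** Constants in $O(\cdot)$ are absolute and do not depend on $c$, which is chosen last. Thus $\sigma$ is large, and every quantity of size $(dL)^{O(1)}$ below is at most $\sigma^{1/100}$. *Polynomial* means $e^{O(L)}$. An unmarked norm is Euclidean.

## 3. Learning by Linking Letters

We first describe a procedure, COVER, that finds boxes lying inside true leaves and covering most of $D$. We then assemble the boxes into a tree. Put $\varepsilon_0=\varepsilon/(2\sigma)$, $\delta_0=\delta/(10\sigma)$, and

$$q=\lceil\sqrt\sigma\,\rceil,\quad \eta=\sigma^{-1/5},\quad J=\Big\lceil\frac{20\ln(2s/\varepsilon_0)}{\ln\sigma}\Big\rceil,$$

$$\mu=\frac1{3d}\Big(\frac{\varepsilon_0}{2sJ(d\sigma)^J}\Big)^2,\quad \tau=\frac{\mu^2}{10\sigma^2}.$$

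We have $J=O(L)$ and $(d\sigma)^J\le\sigma^2(2s/\varepsilon_0)^{40}$. Hence $1/\mu$ and $1/\tau$ are polynomial.

### 3.1. Leaf Profiles

The *profile* of a set $A\subseteq\Sigma^d$ is the vector

$$v(A)=\big(D(A\cap\ell)\big)_\ell,$$

indexed by the true leaves. Sets lying in disjoint nodes have orthogonal profiles. Profiles are nonnegative and additive, so $\|v(A)\|\le D(A)$ and

$$\|v(A)\|^2+\|v(A')\|^2\le\|v(A\cup A')\|^2\quad\text{for disjoint }A,A'.\tag{2}$$

We cannot observe a profile, but we can observe projections of it. A *test set* $\Gamma\subseteq\Sigma$ consists of $2qdJ$ letters, arranged into $dJ$ *blocks* of $q$ pairs each. For a block with pairs $(a_i,a_i')$, define a vector $\xi(y)\in\mathbb R^q$ and a matrix $G$ by

$$\xi(y)_i=\frac{\sigma}{\sqrt{2q}}\big(\mathbf 1[y=a_i]-\mathbf 1[y=a_i']\big),\qquad G_{i\ell}=\frac{\sigma}{\sqrt{2q}}\big(\theta_\ell(a_i)-\theta_\ell(a_i')\big).$$

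For a sample $(x,y)$, the expectation of $\mathbf 1[x\in A]\,\xi(y)$ is $Gv(A)$. Given a batch of samples, let $\hat g(A)$ be the corresponding average, and let $\hat p(A)$ be the fraction of contexts in $A$.

The entries of $G$ have independent random signs, so $G$ approximately preserves inner products, as in the sketches of Alon et al. (1999) and Achlioptas (2003). This holds only for vectors chosen independently of the signs. We therefore spend a new block in each round, much as Ahn et al. (2012) spend a new graph sketch in each round of merging components.

### 3.2. Covering by Boxes

Suppose we are inside a true node and want to split on position $j$. We link two letters if their profiles have a clearly positive inner product, and take the connected components as labels. This never merges letters that the true tree separates.

It may, however, separate letters that belong together. For example, each leaf may use only two letters at position $j$, so that the profiles of all letters are nearly orthogonal. But then fixing the letter at position $j$ narrows down the leaf considerably. The algorithm exploits this by first handling the data with several letters fixed, removing what it has explained, and then fixing fewer letters.

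A *pattern of length $k$* is a sequence of $k$ conditions of the form $x_j=a$, with repetitions allowed. We identify it with the set of words satisfying the conditions. There are $(d\sigma)^k$ patterns of length $k$, and each word satisfies $d^k$ of them.

**Procedure COVER.** Set $U_J=\Sigma^d$. For $k=J-1,\dots,0$, perform the following *phase*.

1. For every pattern $t$ of length $k$, set $\mathcal B_0(t)=\{\Sigma^d\}$.
2. For $j=1,\dots,d$, perform a *round*. Take an unused block and a fresh batch of samples. For every $t$ and every $B\in\mathcal B_{j-1}(t)$:
   - Form the *pieces* $A_a=U_{k+1}\cap t\cap B\cap\{x_j=a\}$ for $a\in\Sigma$.
   - Link distinct letters $a$ and $b$ if
   $$\langle\hat g(A_a),\hat g(A_b)\rangle>2\eta\,\|\hat g(A_a)\|\,\|\hat g(A_b)\|+5\tau.$$
   - For each connected component $C$ with $\sum_{a\in C}\hat p(A_a)\ge\mu$, put the box $B\cap\{x_j\in C\}$ into $\mathcal B_j(t)$. Discard the other components.
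3. Output the boxes in all the families $\mathcal B_d(t)$. Let $U_k$ be $U_{k+1}$ minus their union.

The boxes in $\mathcal B_j(t)$ are disjoint and have empirical mass at least $\mu$, so there are at most $1/\mu$ of them. Hence COVER takes polynomial time when the batches have polynomial size.

For use in Section 5, we analyze COVER under a slightly weaker assumption than that of Theorem 1. A *swap* exchanges $\theta_\ell(a)$ and $\theta_\ell(a')$ for one leaf $\ell$ and one pair $(a,a')$ of the test set.

**Proposition 3** *Assume (1), fix a test set, and let the parameters be random. Let $D$ be a context distribution that may depend on the parameters but is unchanged by swaps. With polynomial batches of independent samples, the following holds with probability at least $1-\delta_0$. Every box output by COVER lies inside a true leaf and has mass at least $\mu/2$, and the union of the boxes has mass at least $1-\varepsilon_0$.*

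### 3.3. From Boxes to a Tree

**Lemma 4** *Suppose the leaf distributions have pairwise $\ell_1$-distance at least $1/2$. Suppose we are given polynomially many boxes, each inside a true leaf and of $D$-mass at least $\mu/4$, whose union has mass at least $1-\varepsilon$. Then polynomial time and fresh independent samples suffice to construct an $\varepsilon$-accurate PCT with probability at least $1-\delta_0$.*

*Proof.* Estimate the response distribution on each box within $\ell_1$-distance $\varepsilon\le1/10$. Two boxes lie in the same leaf exactly when their estimates are within $1/4$. This divides the boxes into classes that correspond to distinct leaves. Replace each class by the smallest box containing it, which still lies in its leaf.

Build the tree from the root, which carries all classes. At a node of level $j-1$, join two of its classes if their $j$th sides intersect. Create one child per connected component, carrying that component and labeled by the union of its $j$th sides. Add unused letters to any one child.

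By induction, the classes carried by a node lie in a single true node of the same level. Each resulting leaf therefore carries one class and contains its box. Give it one of the estimates of that class. Every covered word then falls into a matched pair of leaves. ∎

## 4. Theoretical Analysis

We now prove Proposition 3. We first check that the links mean what they should, and then bound the mass that remains uncovered.

### 4.1. Reliability of the Links

We use Hoeffding's inequality and the following form of Bernstein's inequality (Vershynin, 2018). If $n$ independent centered variables have sub-exponential norm at most $b$, and $1\le u\le n$, then their sum is $O(b\sqrt{nu})$ in absolute value with probability at least $1-2e^{-u}$.

**Lemma 5** *There is a bound $\beta=O(L)$ such that random parameters satisfy the following with probability at least $1-\delta_0/2$:*

*(a) $\sigma\theta_\ell(a)\le\beta$ for all $\ell$ and $a$;*

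*(b) $\|\theta_\ell-\theta_{\ell'}\|_1\ge1/2$ for all $\ell\ne\ell'$;*

*(c) for every block of a given test set, every column of $G$ has squared norm within $\eta/2$ of $1$.*

*Proof.* Write $\theta_\ell(a)=E_{\ell a}/Z_\ell$, where the $E_{\ell a}$ are independent standard exponentials and $Z_\ell=\sum_aE_{\ell a}$. All union bounds below are over polynomially many events. With the required probability, every $E_{\ell a}$ is $O(L)$ and every $Z_\ell/\sigma$ is $1+O(\sqrt{L/\sigma})$. This gives (a).

The variables $|E_{\ell a}-E_{\ell'a}|$ are also standard exponentials. Their average over $a$ is $1+O(\sqrt{L/\sigma})$, which gives (b).

The squared norm in (c) is $(\sigma/Z_\ell)^2$ times an average of $q$ independent variables $(E-E')^2/2$ of mean $1$. Truncating them at a suitable level $O(L^2)$ changes the mean by at most $1/\sigma$, and changes none of them on the event above. Hoeffding's inequality bounds the deviation by $O(L^{5/2}/\sqrt q)$, which is much smaller than $\eta$. ∎

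**Lemma 6** *Under the assumptions of Proposition 3, with probability at least $1-\delta_0$, all pieces $A,A'$ of any one round satisfy*

$$\big|\langle Gv(A),Gv(A')\rangle-\langle v(A),v(A')\rangle\big|\le\eta\,\|v(A)\|\,\|v(A')\|,\tag{3}$$

$$\|\hat g(A)-Gv(A)\|\le\tau,\qquad|\hat p(A)-D(A)|\le\tau,\tag{4}$$

*where $G$ belongs to the block of that round. This holds for all rounds simultaneously.*

*Proof.* Condition on the parameters up to swaps. This fixes $D$ and the absolute values of the entries of every $G$. It also determines whether Lemma 5(a) and (c) hold, and we assume they do. The signs of the entries remain independent and uniform.

A round sees its samples only through the pairs $(x,\xi(y))$. Their distribution depends on no signs other than those of the current block. The pieces of a round are determined by earlier rounds, and are therefore independent of the current signs.

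Fix a unit vector $u$. The coordinates of $Gu$ are independent and sub-Gaussian with variance proxy at most $\beta^2/q$. By (c), the mean of $\|Gu\|^2$ is within $\eta/2$ of $1$. By Bernstein's inequality, the deviation from the mean is $O(\beta^2\sqrt{L/q})\le\eta/2$, except with any prescribed inverse polynomial probability.

Apply this to the sum and the difference of the normalized profiles of $A$ and $A'$. Polarization gives (3), which is trivial if a profile is zero. Since $\|\xi(y)\|\le\sigma$, Hoeffding's inequality gives (4) for polynomial batches. A union bound over the polynomially many pairs of pieces completes the proof. ∎

For the rest of the section, assume (3) and (4). The remaining argument is deterministic.

**Lemma 7** *If $a$ and $b$ are linked, then $\langle v(A_a),v(A_b)\rangle>0$. If they are distinct and not linked, then*

$$\langle v(A_a),v(A_b)\rangle\le4\eta\,\|v(A_a)\|\,\|v(A_b)\|+10\tau.$$

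*Proof.* Let $w=\|v(A_a)\|\|v(A_b)\|$, and recall that profiles have norm at most $1$ and that $\eta\le1/4$. By (3) and (4), the left side of the linking rule is within $\eta w+3\tau$ of the true inner product. The product of the estimated norms lies between $\frac34w-3\tau$ and $\frac54w+3\tau$. Hence the right side of the rule lies between $\eta w+3\tau$ and $3\eta w+7\tau$. Both claims follow. ∎

**Lemma 8** *Every box in $\mathcal B_j(t)$ lies inside a true node of level $j$.*

*Proof.* This holds for $j=0$. Suppose $B\in\mathcal B_{j-1}(t)$ lies inside a true node. If $a$ and $b$ belong to different children of that node, then $A_a$ and $A_b$ meet disjoint sets of leaves, so $a$ and $b$ are not linked. Every component is thus contained in the label of one child. ∎

In particular, each output box lies inside a leaf. By (4), its mass is at least $\mu-\sigma\tau\ge\mu/2$.

### 4.2. The Uncovered Mass

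Define

$$M_k=\sum_{t\text{ of length }k}\|v(U_k\cap t)\|.$$

Then $M_J\le\sum_tD(t)=d^J$, while $M_0=\|v(U_0)\|$ measures what is left at the end. The next lemma is the core of the analysis. It bounds what a phase fails to cover in terms of what the previous phase, with one more letter fixed, failed to cover.

**Lemma 9** *For $0\le k<J$,*

$$M_k\le2\sqrt\eta\,M_{k+1}+(d\sigma)^k\sqrt{3d\mu}.$$

*Proof.* Fix a pattern $t$ of length $k$ and let $R=U_{k+1}\cap t$. Put

$$\Phi_j=\sum_{B\in\mathcal B_j(t)}\|v(R\cap B)\|^2,\qquad W_j=\sum_{a\in\Sigma}\|v(R\cap\{x_j=a\})\|.$$

We bound the loss $\Phi_{j-1}-\Phi_j$. Write $A_{B,a}$ for the pieces of $B\in\mathcal B_{j-1}(t)$, so that

$$\Phi_{j-1}=\sum_B\sum_{a,b}\langle v(A_{B,a}),v(A_{B,b})\rangle.$$

The terms with $a$ and $b$ in the same retained component sum to $\Phi_j$.

The discarded components define disjoint subsets of $R$, each of mass at most $\mu+\sigma\tau\le2\mu$. Since $\|v(A)\|^2\le D(A)^2$, their terms sum to at most $2\mu$.

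In all other terms, $a$ and $b$ are not linked. There are at most $\sigma^2/\mu$ such terms, and $10\tau\sigma^2/\mu=\mu$. By Lemma 7, they sum to at most

$$4\eta\sum_B\Big(\sum_a\|v(A_{B,a})\|\Big)^2+\mu.$$

Minkowski's inequality and (2) give

$$\bigg(\sum_B\Big(\sum_a\|v(A_{B,a})\|\Big)^2\bigg)^{1/2}\le\sum_a\Big(\sum_B\|v(A_{B,a})\|^2\Big)^{1/2}\le W_j.$$

Altogether, $\Phi_{j-1}-\Phi_j\le4\eta W_j^2+3\mu$.

The set $U_k\cap t$ and the sets $R\cap B$ with $B\in\mathcal B_d(t)$ are disjoint subsets of $R$. By (2), $\|v(U_k\cap t)\|^2\le\Phi_0-\Phi_d$. Summing the losses and taking square roots yields

$$\|v(U_k\cap t)\|\le2\sqrt\eta\sum_{j=1}^dW_j+\sqrt{3d\mu}.$$

Finally, sum over $t$. The triples $(t,j,a)$ are exactly the patterns of length $k+1$. ∎

Since $2\sqrt\eta\le1$ and $2d\sqrt\eta\le\sigma^{-1/20}$, iterating Lemma 9 gives

$$D(U_0)\le sM_0\le s\,\sigma^{-J/20}+sJ(d\sigma)^J\sqrt{3d\mu}\le\varepsilon_0.$$

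This proves Proposition 3. Theorem 1 follows by adding Lemma 5(b) and Lemma 4.

The calculation also shows why the time is polynomial. Each additional fixed letter multiplies the number of patterns by $d\sigma$, but reduces the uncovered mass by a fixed power of $\sigma$.

## 5. Learning from a Single Sequence

In the homogeneous model, a swap changes the distribution of the contexts, so Proposition 3 does not apply to $\pi$. Our remedy is to use only those positions whose recent past contains no test letter. If the chain forgets its earlier history, the contexts at these positions are almost unaffected by swaps.

### 5.1. Rapid Mixing

A direct coupling would need two copies of the chain to emit equal letters $d$ times in a row, and would give only a bound exponential in $d$. We use a moment calculation instead. Random transition matrices of the present kind have been studied for first-order chains (Chafaï, 2010). Here the order is $d$, and the rows are tied together by an arbitrary tree.

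**Lemma 10** *Let $f_1,\dots,f_n$ be real functions on $\Sigma$, at least $u$ of which sum to zero. Let $b_1,\dots,b_n$ be uniformly random distinct letters. If $n^2/\sigma\le\gamma\le1/2$, then*

$$\Big|\mathbb E\prod_if_i(b_i)\Big|\le4\gamma^{u/2}\prod_i\|f_i\|_\infty.$$

*Proof.* Draw the $b_i$ independently instead. They are distinct with probability at least $1/2$, and the indicator of this event is the determinant of the matrix $(\mathbf 1[b_i=b_j])_{i,j}$. Multiply by $\prod_if_i(b_i)$ and expand the determinant over permutations.

A permutation that fixes the index of a zero-sum function contributes zero in expectation. Any other permutation has $n-h$ cycles for some $h\ge u/2$, and contributes at most $\sigma^{-h}\prod_i\|f_i\|_\infty$ in absolute value. Each is a product of $h$ transpositions, so there are at most $n^{2h}$ of them. Now use $\sum_{h\ge u/2}\gamma^h\le2\gamma^{u/2}$. ∎

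Let $P$ be the transition matrix on context words, and put $m=4d(3d+L)$.

**Lemma 11** *Assume (1) and let the parameters be random. With probability at least $1-2\delta_0$, Lemma 5(a) and (b) hold and*

$$\|P^m(x,\cdot)-P^m(x',\cdot)\|_1\le1/10\quad\text{for all }x,x'.\tag{5}$$

*Proof.* The prior is invariant under applying one common permutation of the letters to all $\theta_\ell$. We may therefore fix parameters satisfying Lemma 5(a) and (b), and apply a uniformly random permutation $\rho$ to them. The tree is left unchanged. Let $f_\ell(a)=\sigma\theta_\ell(\rho(a))-1$. These functions sum to zero and are bounded by $\beta$.

Let $a_1,\dots,a_m$ be independent uniform letters appended to the starting word $x$, and let $\ell_i$ be the leaf of the context preceding $a_i$. Then $P^m(x,w)=\sum_{S\subseteq\{1,\dots,m\}}F_S(x,w)$, where

$$F_S(x,w)=\mathbb E_a\Big[\mathbf 1[\text{the final context is }w]\prod_{i\in S}f_{\ell_i}(a_i)\Big].$$

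*Sets with a gap.* Suppose $S$ misses $d$ consecutive times $g+1,\dots,g+d$. The indicator and the factors after the gap depend only on $a_{g+1},\dots,a_m$. The factors before the gap depend only on $x,a_1,\dots,a_g$. If there are any, their product has mean zero, as is seen by averaging over the letter of the last one. In either case $F_S(x,w)$ does not depend on $x$. Every set without such a gap has at least $m/d$ elements.

*Large sets.* Let $|S|=k$ and $\gamma=4m^2/\sigma$. Write $F_S^2$ as an expectation over two independent letter sequences. It involves $2k$ factors, evaluated at $2k$ independent uniform letters. List these letters in order, and let $h$ of them repeat an earlier one. Then at least $2k-2h$ letters occur only once.

For fixed sequences, the leaves do not depend on $\rho$. Group the factors by letter and apply Lemma 10. The expectation over $\rho$ is at most $4\beta^{2k}\gamma^{k-h}$ in absolute value. Each letter is a repeat with conditional probability at most $2m/\sigma=\gamma/(2m)$, so $\mathbb E\gamma^{-h}\le(1+\frac1{2m})^{2k}\le e$. Therefore

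$$\mathbb E_\rho F_S(x,w)^2\le4e\,(\beta^2\gamma)^k.$$

There are at most $m^k$ sets of size $k$, and $m\beta\sqrt\gamma\le\sigma^{-1/4}$ by (1). Hence

$$\mathbb E_\rho\big|P^m(x,w)-P^m(x',w)\big|\le2\sqrt{4e}\sum_{k\ge m/d}\sigma^{-k/4}\le14\,\sigma^{-3d-L}.$$

Sum over the $\sigma^{3d}$ triples $(x,x',w)$. By Markov's inequality, (5) fails with probability at most $140\sigma^{-L}\le\delta_0$. ∎

### 5.2. Proof of Theorem 2

Let $n$ be a sufficiently large polynomial bound on the numbers of samples used in Proposition 3 and Lemma 4. Choose $K=O(L)$ with

$$2^{-K}\le\min\{\delta_0/n,\ \varepsilon_0,\ \mu/10\}.$$

Put $r=Km+1$. By (1), we can fix $r$ disjoint test sets $\Gamma_1,\dots,\Gamma_r$, and each satisfies $Km\beta|\Gamma_i|/\sigma\le1/20$.

Let $Q_i$ be obtained from $P$ by deleting the transitions that emit a letter of $\Gamma_i$. Fix a reference word $x^\circ$, and let $D_i$ be the row $Q_i^{Km}(x^\circ,\cdot)$, normalized to a distribution. It depends only on the probabilities of letters outside $\Gamma_i$. Thus Proposition 3 applies to $D_i$ with the test set $\Gamma_i$.

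*Forgetting the start.* Assume the event of Lemma 11. From any word, the next $Km$ letters avoid $\Gamma_i$ with probability at least $19/20$. Hence the rows of $Q_i^m$ have mass at least $19/20$, and by (5) any two of them are within $\ell_1$-distance $1/5$. For distributions $p$ and $p'$, it follows that

$$\|pQ_i^m-p'Q_i^m\|_1\le\tfrac1{10}\|p-p'\|_1.$$

Normalizing the two vectors increases their distance by a factor of at most $2\cdot\frac{20}{19}$. The normalized map therefore contracts by a factor of at least two. Applying it $K$ times gives the following statement.

(∗) From any start, conditionally on $Km$ letters avoiding $\Gamma_i$, the resulting context has a distribution within total variation distance $2^{-K}$ of $D_i$.

*Extracting samples.* Cut the sequence into stretches of $Km+1$ letters and allot $2n$ stretches to each $i$. Call a stretch *usable* if its first $Km$ letters avoid $\Gamma_i$. A usable stretch supplies one sample, consisting of its last letter and the context of that letter. We obtain $n$ samples except with probability $\delta_0$. By (∗), they can be coupled with $n$ independent samples with contexts from $D_i$, except with probability $n2^{-K}\le\delta_0$.

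Run COVER for each $i$ and pool the boxes. Since $r\le\sigma$, the conclusion of Proposition 3 holds for all runs, except with additional probability $3r\delta_0\le3\delta/10$.

*Passing to $\pi$.* Any $Km$ letters avoid at least one of the $Km+1$ test sets. Starting the chain from $\pi$ and using (∗), we get, for every set $A$ and every $i$,

$$\tfrac{19}{20}\big(D_i(A)-2^{-K}\big)\le\pi(A)\le\sum_{i'=1}^r\big(D_{i'}(A)+2^{-K}\big).$$

So every pooled box has $\pi$-mass at least $\mu/4$, and the uncovered set has $\pi$-mass at most $2r\varepsilon_0\le\varepsilon$.

Finally, by (5), $n$ further stretches, all of them used, supply samples within total variation distance $\delta_0$ of independent samples from $\pi$. Lemma 4 yields the required tree. The total failure probability is at most $3\delta/10+4\delta_0<\delta$. ∎

## 6. Contexts That Depend on the Parameters

One might suspect that random parameters make learning easy for all context distributions at once, in which case Section 5 would be unnecessary. We show that this is false for *statistical query* algorithms (Kearns, 1998). Such an algorithm submits functions $g(x,y)\in[-1,1]$ and receives their expectations up to a tolerance $\kappa$.

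Angluin et al. (2010) proved related bounds for random Boolean concepts. Our construction uses the idea of planting a distribution with uniform low-order marginals (Feldman et al., 2015) and the orthogonality argument of Blum et al. (1994).

**Theorem 12** *Let $\sigma$ be a power of two, let $2\log_2\sigma\le d\le\sqrt\sigma$, and draw $s=2^d$ random leaf distributions. With probability $1-o(1)$ as $\sigma\to\infty$, there is a family of PCTs of depth $d$ with these leaf distributions, each paired with a context distribution that depends on them, for which the following holds. A statistical query algorithm with tolerance $\kappa<1/8$ that achieves expected $\ell_1$ prediction error at most $1/8$, with probability $2/3$ on every member, makes at least $\kappa^2\sigma^{\Omega(d)}-1$ queries.*

For $d=2\log_2\sigma$ and constant $\varepsilon,\delta$, condition (1) holds when $\sigma$ is large. Theorem 1 then gives polynomial time, whereas Theorem 12 gives the lower bound $\sigma^{\Omega(\log\sigma)}$ for inverse polynomial tolerance.

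*Proof.* Index the leaves by $z\in\{\pm1\}^d$. Put $k=\lfloor\alpha d\rfloor$ and $V=\sigma\sum_{i\le k}\binom di$. For a small enough constant $\alpha>0$ and large $\sigma$, we have $81^kVd\le2^{3d/4}$.

*Step 1: hiding the signal.* We claim that, with probability $1-o(1)$, some distribution $p$ on the leaves satisfies

$$\sum_zp(z)\,\theta_z(a)\prod_{j\in S}z_j=\frac{\mathbf 1[S=\emptyset]}{\sigma}\quad\text{for all }a\in\Sigma,\ |S|\le k.\tag{6}$$

The right side is the mean of $\theta(a)\prod_{j\in S}z_j$ for independent uniform $z$ and $\theta$. If no $p$ exists, a separating hyperplane gives a function $H(z,\theta)$ of mean zero with $H(z,\theta_z)<0$ for every $z$. Here $H$ is a polynomial of degree at most $k$ in $z$ whose coefficients are linear in $\theta$; a constant term is absorbed using $\sum_a\theta(a)=1$. Such functions form a space of dimension $V$.

Polynomials of degree $k$ in uniform signs satisfy $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ (Bonami, 1970). Linear forms on a uniform simplex satisfy $\mathbb Ef^4=O((\mathbb Ef^2)^2)$ (Borell, 1974). Apply the first bound for fixed $\theta$, and then Minkowski's inequality and the second bound to the coefficients. This gives $\mathbb EH^4=O(9^k)(\mathbb EH^2)^2$. Since $H$ has mean zero, Hölder's inequality yields

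$$\Pr[H>0]\ge\frac{(\mathbb E|H|)^2}{4\,\mathbb EH^2}\ge\frac{(\mathbb EH^2)^2}{4\,\mathbb EH^4}=\Omega(9^{-k}).$$

The $s$ points $(z,\theta_z)$ are independent, and the average of their laws is the uniform law. The sets $\{H>0\}$ have VC dimension at most $V$. By symmetrization and Sauer's lemma, the largest deviation of their empirical frequencies from their probabilities has expectation $O(\sqrt{Vd/s})=o(9^{-k})$. So, with probability $1-o(1)$, no such $H$ is negative on all the points. This proves (6).

As in Lemma 5(b), with probability $1-o(1)$ every $\theta_z$ is also at $\ell_1$-distance at least $1/2$ from the uniform distribution, since $\mathbb E|E-1|=2/e$ for a standard exponential $E$.

*Step 2: many orthogonal instances.* Identify $\Sigma$ with a vector space over $\mathbb F_2$ and choose $\sigma/2$ nonzero linear forms. A Reed–Solomon code provides $N=(\sigma/2)^{k+1}$ sequences $w=(w_1,\dots,w_d)$ of these forms, any two of which agree in at most $k$ positions.

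Let $z^w(x)_j=(-1)^{w_j(x_j)}$. The fibers of $z^w$ are the leaves of a PCT. Draw a context by choosing a leaf from $p$ and then a uniform word in it. Relative to the uniform distribution on pairs $(x,y)$, a sample has density

$$\varphi_w(x,y)=s\sigma\,p(z^w(x))\,\theta_{z^w(x)}(y)\le s\sigma.$$

Take $w\ne w'$. Under the uniform distribution, condition on $y$ and on the bits at the positions where $w$ and $w'$ agree. The remaining bits of $z^w$ and $z^{w'}$ are independent, and by (6) both densities have conditional mean $1$. Hence the functions $\varphi_w-1$ are orthogonal, with squared norms at most $s\sigma$. By Bessel's inequality, the expectation of a query differs from its uniform expectation by more than $\kappa$ for at most $s\sigma/\kappa^2$ members.

*Step 3: counting queries.* Given a predictor $h$, let $g(x,y)$ be half the difference between $\operatorname{sgn}(h(x)_y-1/\sigma)$ and its average over $y$. This query has uniform expectation zero. On a member where $h$ has error at most $1/8$, the triangle inequality shows that its expectation is at least $\frac12(\frac12-\frac28)>\kappa$.

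Answer every query by its uniform expectation whenever this is permitted. For fixed random bits, an algorithm making $Q$ queries then succeeds on at most $(Q+1)s\sigma/\kappa^2$ members. Averaging over the random bits gives

$$Q+1\ge\frac{2\kappa^2N}{3s\sigma}=\kappa^2\sigma^{\Omega(d)}.\qquad∎$$

## 7. Concluding Remarks

A large alphabet has been the main obstacle to learning PCTs, because it enlarges the search space. It also makes each leaf distribution a more informative signature of its leaf. We have shown that, for parameters drawn from the uniform prior and an alphabet exceeding a fixed power of the depth, the second effect prevails. Unrestricted PCTs can then be learned in polynomial time, under every context distribution independent of the parameters and from a single sequence of the model.

The results are asymptotic. The constant $c$ and the degree of the polynomial are large, and the theorems give no guarantee for the DNA or amino acid alphabets. They concern recovery of a generating model, rather than maximization of a score on arbitrary data. The main remaining question is whether condition (1) can be removed, so that a homogeneous model with random parameters is learnable in polynomial time over a fixed alphabet.
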